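# Unconditional Query Lower Bounds for Learning Monotone Term Decision Lists with Decision List Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove, without complexity assumptions, that monotone term decision lists are not properly learnable with polynomially many membership and equivalence queries of polynomial size. This answers a question of Guijarro, Lavín and Raghavan. For $1\le c\le \log s/(90\log\log s)$, learning lists of length $s$ on $n\ge s$ variables with hypotheses of length $s^c$ takes $2^{s^{\Omega(1/c)}}$ queries. The bound holds for randomized learners of unlimited computational power. It holds even if the hypotheses are decision lists with arbitrary terms, unions of monotone term lists, or intersections of such lists. For lists of length $s$ on $s$ variables with alternation at most $a$, where $10\le a\le\log s/(9\log\log s)$, the least simultaneous bound on queries and decision list length is $s^{\Theta(a)}$.

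## 1 Introduction

Rivest [Riv87] defined decision lists and gave a learning algorithm for lists whose terms have bounded length. Guijarro, Lavín and Raghavan [GLR97] studied lists whose terms have any length but no negated variables. Such lists represent all boolean functions, and their equivalence can be tested in polynomial time. Those authors showed that membership queries suffice when the number of terms is constant, and that neither membership nor equivalence queries alone suffice in general. They asked whether the two kinds of query suffice together. The journal version [GLR01] gives a positive answer for a subclass. We know of no published answer for the whole class.

In this paper we answer the question negatively. The negative results of [GLR97] are unconditional and concern learners whose hypotheses are monotone term lists. Ours is also unconditional, and it allows more general hypotheses.

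Our main result concerns targets of length $s$ on $n\ge s$ variables, for large $s$ and integers $1\le c\le\log s/(90\log\log s)$. A learner whose hypotheses are decision lists of length at most $s^c$ must make more than
$$2^{\frac12 s^{1/(30c)}}$$
queries. The hypotheses may contain negated variables, so the bound covers DNF formulas, CNF formulas and decision trees. It also holds for unions, and for intersections, of monotone term lists. In each case, either the number of queries or the length of some hypothesis must be $s^{\Omega(\log s/\log\log s)}$.

Some restriction on hypotheses is necessary. With majority votes of $O(n)$ lists and unlimited computation, polynomially many equivalence queries suffice, by the sampling form of the halving algorithm [BCGKT96]. Our bound is also tight in one respect. The hard targets change value at most $10c$ times along any chain of assignments, and all such targets can be learned with lists of length $s^{O(c)}$. We do not determine the exact complexity when the number of changes is unrestricted.

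The closest earlier lower bound is due to Hellerstein and Raghavan [HR05]. They proved unconditionally that $t$-term DNF formulas are not polynomial-query learnable with DNF hypotheses of $t^{1+\epsilon}$ terms, for some $0<\epsilon<1$. The question of [GLR97] requires us to exclude every polynomial. Trade-offs between hypothesis size and queries are known for DNF without membership queries [Ang90, HKSS12]. Koch, Strassle and Tan [KST24] proved that learning decision trees with queries is NP-hard when the output tree must be within a constant factor of optimal.

We construct a function that has no short decision list, but agrees with a short monotone term list on every set of assignments that is not too large. This is the obstruction identified in [Heg95, HPRW96]. The use of terms as color classes comes from Pitt and Valiant [PV88], and the use of products to enlarge a gap from Alekhnovich et al. [ABFKP08]. We also use the observation of Erdős [Erd63] that a random two-coloring is unlikely to make any of a few large sets monochromatic. The main difficulty is to hide the coloring from membership queries. We arrange that an assignment which ceases to satisfy a hidden term almost always keeps its value, unless the change is the same for nearly all colorings.

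Section 2 fixes notation. Section 3 constructs the function and proves its properties. Section 4 derives the lower bounds, and Section 5 treats lists of bounded alternation.

## 2 Definitions

A *term* is a conjunction of literals. It is *monotone* if it has no negated variables. A *decision list* is a sequence of *nodes* $\langle t,b\rangle$, where $t$ is a term and $b\in\{0,1\}$. The last node, the *default*, has the empty term. An assignment *reaches* the first node whose term it satisfies, and the list outputs the bit of that node. A node is *positive* if its bit is 1 and *negative* otherwise. The *length* of a list is its number of nodes, including the default.

A *monotone decision list* is a decision list whose terms are all monotone. A *union* or *intersection* of such lists is their disjunction or conjunction, and its length is the sum of their lengths.

We write $vars(t)$ for the variables of a term $t$, and $ones(\alpha)$ for the variables that an assignment $\alpha$ sets to 1. The assignment $\alpha_{v\leftarrow0}$ is obtained from $\alpha$ by setting $v$ to 0. A *chain* is a sequence of assignments whose sets of ones increase. The *alternation* of a function is the largest number of times its value changes along a chain. Logarithms are to base 2.

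A *membership query* asks for the value of the target on an assignment. An *equivalence query* proposes a hypothesis, and receives either "yes" or an assignment on which the hypothesis is wrong [Ang88]. A *learner* for a class may be randomized and has no time limit. For every target in the class and every legal choice of counterexamples, it must output a description of the target with probability at least $1/2$. This final description may have any form. Bounds on queries and hypothesis length are worst-case bounds, and the *cost* of a learner is the larger of the two.

Monotone decision lists have *polynomial certificates* [HPRW96] if there are polynomials $p$ and $r$ with the following property. Whenever a function $f$ on $n$ variables has no monotone decision list of length at most $p(s,n)$, there is a set of at most $r(s,n)$ assignments on which no monotone decision list of length at most $s$ is consistent with $f$.

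## 3 Some Properties of a Function on the Plane

Throughout this section, $h\ge1$, $k\ge2$ and $d\ge1$ are integers. We put
$$q=2^h,\qquad D=3hk,$$
and assume that $D\le q$.

A *point* is an element of $\mathbb F_q^2$. Fix $D$ elements of $\mathbb F_q$ and call them *slopes*. By a *line* we mean an affine line with one of these slopes. There are $Dq$ lines, and two distinct points lie on at most one of them. Each point $p$ lies on exactly one line $\ell_j(p)$ of each slope $j$.

Let $star(p)$ be the union of the lines through $p$. Then $|star(p)|\le Dq$, and $p'\in star(p)$ if and only if $p\in star(p')$.

We give each point $p$ a *label* $\lambda_j(p)\in\{1,\dots,k\}$ for each slope $j$. A set $Z$ of points is *full* if, for some slope $j$, it lies in a line of slope $j$ and $\lambda_j$ takes all $k$ values on $Z$. In particular, a full set has at least $k$ points.

**Property 1** *The labels can be chosen so that every set of $Dq$ points has a full subset.*

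**Proof**

Choose the labels independently and uniformly, and put $m=Dq$. Suppose that a set $I$ of $m$ points has no full subset. Then we can choose for each line $\ell$ a label $\sigma(\ell)$ that is missing from $I\cap\ell$. That is,
$$\lambda_j(p)\ne\sigma(\ell_j(p))\quad\text{for every }p\in I\text{ and every slope }j.$$
For fixed $I$ and $\sigma$, this event has probability $(1-1/k)^{Dm}\le e^{-3hm}$. There are at most $q^{2m}$ choices of $I$, and $k^m\le q^m$ choices of $\sigma$. So such a set $I$ exists with probability at most $(2/e)^{3hm}<1$. □

Fix labels as in Property 1. Our function has $d$ *blocks* of variables. Block $i$ contains two variables $x_{i,p}$ and $x'_{i,p}$ for each point $p$, so there are $2dq^2$ variables in all. For an assignment $\alpha$, let
$$Z_i(\alpha)=\{p:\ \alpha\text{ sets at least one of }x_{i,p},\,x'_{i,p}\text{ to }0\}.$$
We define
$$G(\alpha)=1\quad\text{if and only if none of }Z_1(\alpha),\dots,Z_d(\alpha)\text{ is full.}$$

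A *coloring* is a map $\chi$ from the lines to $\{0,1\}$. We first show that a random coloring gives a short list that is very likely to agree with $G$ on any given assignment.

**Property 2** *There are monotone decision lists $L_\chi$, one for each coloring $\chi$, such that*

*(i) $L_\chi$ has length at most $q(2kD+1)^d$,*

*(ii) $L_\chi$ has alternation at most $2d$, and*

*(iii) for every assignment $\alpha$ and a uniformly random $\chi$, $\Pr[L_\chi(\alpha)\ne G(\alpha)]\le D\,2^{1-k}$.*

**Proof**

For a set $C$ of points, let $t_i(C)$ be the conjunction of $x_{i,p}$ and $x'_{i,p}$ over all $p\notin C$. This monotone term is satisfied exactly when $Z_i\subseteq C$. For a slope $j$, a label $r$ and a bit $b$, let
$$C(j,r,b)=\{p:\ \lambda_j(p)\ne r\text{ and }\chi(\ell_j(p))=b\}.$$
Let $M_i$ be the list that consists, in this order, of

1. the $2kD$ nodes $\langle t_i(C(j,r,b)),1\rangle$,
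2. the $Dq$ nodes $\langle t_i(\ell),0\rangle$, one for each line $\ell$, and
3. a positive default.

The list $L_\chi$ will represent $M_1\wedge\dots\wedge M_d$.

Suppose that we have a list of length $s_{i-1}$ for $M_1\wedge\dots\wedge M_{i-1}$, where $s_0=1$. Replace each positive node $\langle t,1\rangle$ of $M_i$, including the default, by a copy of that list with $t$ conjoined to every term. An assignment that arrives at this copy stops in it exactly when it satisfies $t$. So the result represents $M_1\wedge\dots\wedge M_i$. With $A=2kD$, its length is $s_i=(A+1)s_{i-1}+Dq$. Hence
$$s_d=(A+1)^d+Dq\,\frac{(A+1)^d-1}{A}\le\Bigl(1+\frac q{2k}\Bigr)(A+1)^d\le q(A+1)^d,$$
which proves (i).

Along a chain, the node reached in $M_i$ can only move toward the front. So $M_i$ changes value at most twice, and (ii) follows.

For (iii), fix $\alpha$ and a block $i$, and write $Z=Z_i(\alpha)$. Suppose first that $Z$ is not full. If $Z$ lies in no line, then no negative term of $M_i$ is satisfied. If $Z$ lies in a line $\ell$ of slope $j$, then $\lambda_j$ misses some label $r$ on $Z$, and so $Z\subseteq C(j,r,\chi(\ell))$. In both cases $M_i(\alpha)=1$ for every $\chi$.

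Now suppose that $Z$ is full, and lies in a line of slope $j$. Then a negative term is satisfied, so $M_i(\alpha)=1$ only if $Z\subseteq C(j',r,b)$ for some $j',r,b$. This is impossible for $j'=j$, because $\lambda_j$ takes every value on $Z$. For $j'\ne j$, the points of $Z$ lie on at least $k$ distinct lines of slope $j'$. These lines all have the same color with probability at most $2^{1-k}$. Hence $\Pr[M_i(\alpha)=1]\le D2^{1-k}$.

If $G(\alpha)=1$, the first case applies to every block, and $L_\chi(\alpha)=1$. If $G(\alpha)=0$, the second case applies to some block, and gives (iii). □

We turn to lower bounds on the length of $G$. For a set $C$ of points, let
$$safe(C)=\{p\in C:\ \text{there is no line }\ell\text{ through }p\text{ for which }C\cap\ell\text{ is full}\}.$$

**Property 3** *For every set $C$ of points, $|safe(C)|<Dq$.*

**Proof**

Otherwise, by Property 1, $safe(C)$ has a full subset $F$, which lies in some line $\ell$. Then $C\cap\ell$ is also full, so no point of $F$ belongs to $safe(C)$. This is a contradiction. □

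In the next two proofs we fix one variable of each pair $x_{i,p},x'_{i,p}$ to 1. The assignments to the remaining variables then correspond one-to-one to the tuples $(Z_1,\dots,Z_d)$ of sets of points. A satisfiable term expresses a condition
$$R_i\subseteq Z_i\subseteq C_i\qquad(i=1,\dots,d).\tag{1}$$
Here $R_i$ consists of the points whose variables in block $i$ occur negated, and $C_i$ of the points whose variables in block $i$ do not occur unnegated. For a monotone term, every $R_i$ is empty.

**Property 4** *Every union of monotone decision lists that represents $G$ has length at least $(q/D)^d$.*

**Proof**

Fix all primed variables to 1. Let $\mathbf p=(p_1,\dots,p_d)$ be a tuple of points. Since $k\ge2$, the function $G$ accepts $(\{p_1\},\dots,\{p_d\})$. This assignment therefore reaches a positive node in one of the lists. Charge $\mathbf p$ to that node, and let $C_1,\dots,C_d$ describe its term.

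For any block $i$ and any line $\ell$ through $p_i$, enlarge $\{p_i\}$ to $C_i\cap\ell$. The term is still satisfied. The earlier terms of its list are still false, because they are monotone and we have only added zeroes. So the new assignment is accepted, and $C_i\cap\ell$ is not full.

Thus $p_i\in safe(C_i)$ for every $i$. By Property 3, each node is charged for at most $(Dq)^d$ of the $q^{2d}$ tuples. □

This argument fails when terms contain negated variables, since adding zeroes may satisfy an earlier term. We first remove the terms with many negations, by a standard random restriction; this is the purpose of the paired variables. We then charge each tuple to the first node that is satisfied anywhere in a whole subcube.

**Property 5** *Every decision list that represents $G$ has length at least $\min\{2^{k-1},(q/D)^d\}$.*

**Proof**

Let $H$ be a list of length less than $2^{k-1}$ that represents $G$. Independently in each pair of variables, choose one uniformly and fix it to 1. A term with at least $k-1$ negated variables escapes being falsified with probability at most $2^{-(k-1)}$. (The probability is 0 if two of those variables form a pair.) Hence some choice falsifies all such terms. Make this choice and simplify $H$. Every remaining term has at most $k-2$ negated variables.

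For a tuple $\mathbf p=(p_1,\dots,p_d)$, let
$$W(\mathbf p)=\{(Z_1,\dots,Z_d):\ \{p_i\}\subseteq Z_i\subseteq star(p_i)\text{ for every }i\}.$$
Charge $\mathbf p$ to the first node whose term is satisfied by some member of $W(\mathbf p)$. The default ensures that there is such a node. By this choice, *every* member of $W(\mathbf p)$ that satisfies the term reaches the node.

Write the term in the form (1). Since some member of $W(\mathbf p)$ satisfies it, we have $p_i\in C_i$ and $R_i\subseteq C_i\cap star(p_i)$ for every $i$. So the assignment
$$\bigl(R_1\cup\{p_1\},\dots,R_d\cup\{p_d\}\bigr)\tag{2}$$
belongs to $W(\mathbf p)$ and satisfies the term. Each of its sets has at most $k-1$ points, so $G$ accepts it. The node is therefore positive.

We claim that, for each $i$, the point $p_i$ lies in a set of at most $Dq$ points that depends only on $i$ and the node. There are two cases.

(a) $R_i$ is not empty. Let $p'$ be its first point in some fixed order. Then $p'\in star(p_i)$, and so $p_i\in star(p')$.

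(b) $R_i$ is empty. For any line $\ell$ through $p_i$, replace the $i$-th set in (2) by $C_i\cap\ell$. The result still belongs to $W(\mathbf p)$ and satisfies the term, so it reaches our positive node. Hence $C_i\cap\ell$ is not full. Thus $p_i\in safe(C_i)$, and Property 3 applies.

This proves the claim. Each node is charged for at most $(Dq)^d$ of the $q^{2d}$ tuples, so there are at least $(q/D)^d$ nodes. □

## 4 General Monotone Decision Lists

We now choose the parameters and derive the lower bound. Put
$$Q(s,c)=2^{\frac12s^{1/(30c)}}.$$

**Lemma 6** *There is a constant $s_0$ for which the following holds. Let $n\ge s\ge s_0$, and let $c$ be an integer with $1\le c\le\log s/(90\log\log s)$. Then there are a function $G$ on $n$ variables and a random monotone decision list $L$ such that*

*(a) $L$ always has length at most $s$ and alternation at most $10c$,*

*(b) no decision list, and no union of monotone decision lists, of length at most $s^c$ represents $G$, and*

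*(c) $\Pr[L(\alpha)\ne G(\alpha)]\le 1/(4Q(s,c))$ for every assignment $\alpha$.*

**Proof**

Use the construction of Section 3 with
$$h=\lfloor(\log s)/3\rfloor,\qquad k=\lfloor s^{1/(30c)}\rfloor,\qquad d=5c,$$
and let $L=L_\chi$ for a uniformly random $\chi$. The estimates below hold for all large $s$, uniformly in $c$.

We have $s^{1/3}/2<q\le s^{1/3}$ and $(\log s)^3-1\le k\le s^{1/30}$. Also $h,d\le\log s\le k$. Hence $D\le3k^2\le3s^{1/15}$, and
$$q/D\ge s^{4/15}/6>s^{1/5}.$$
In particular $D\le q$, as Section 3 requires.

The construction uses $2dq^2\le2s^{2/3}\log s\le n$ variables. Add irrelevant variables to reach $n$. Properties 4 and 5 remain true, since the added variables can be fixed to 1 in any representation.

By Property 2, $L$ has alternation at most $10c$ and length at most
$$q(6k^3+1)^d\le q\,k^{4d}\le s^{1/3}s^{2/3}=s.$$
This is (a).

Next, $(q/D)^d>s^{d/5}=s^c$. Also $2^{k-1}>s^c$, because $c\log s\le(\log s)^2<k-1$. So Properties 4 and 5 give (b).

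Finally, $Q(s,c)\le2^{(k+1)/2}$, and
$$D2^{1-k}\le6k^22^{-k}\le\tfrac14\,2^{-(k+1)/2}$$
for large $k$. So Property 2(iii) gives (c). □

**Theorem 7** *Let $n$, $s$ and $c$ be as in Lemma 6. Consider a learner for the monotone decision lists on $n$ variables of length at most $s$ and alternation at most $10c$. Suppose that its hypotheses have length at most $s^c$, and that they are all decision lists, all unions of monotone decision lists, or all intersections of monotone decision lists. Then the learner makes more than $Q(s,c)$ membership and equivalence queries in the worst case.*

**Proof**

Complementing the outputs of a list preserves its length and alternation. By De Morgan's laws, a learner that uses intersections therefore gives one that uses unions, with the same bounds. So it suffices to treat decision lists and unions.

Take $G$ and $L$ from Lemma 6, write $Q=Q(s,c)$, and suppose that the learner makes at most $Q$ queries. We may assume that, on any sequence of answers, it halts without output rather than exceed this bound or propose a hypothesis that is not allowed.

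By (b), each allowed hypothesis $H$ differs from $G$ on some assignment $e(H)$, which we fix in advance. The teacher answers $H$ with $e(H)$ whenever this is a counterexample for the target. Otherwise it gives any legal answer.

Fix the learner's random choices. Consider the *reference run*, in which each membership query $\alpha$ is answered by $G(\alpha)$, and each equivalence query $H$ by $e(H)$. Let $T$ be the set of all these assignments $\alpha$ and $e(H)$. If the run outputs a function other than $G$, add to $T$ one assignment on which that function differs from $G$. Then $|T|\le Q+1$, and $T$ does not depend on $L$.

Suppose that $L$ agrees with $G$ on $T$. By induction on the queries, the run with target $L$ is the reference run. If this run has no output, the learner fails. If it outputs $G$, the learner fails, because (a) and (b) show that $L$ does not represent $G$. Any other output differs from $L$ on an assignment in $T$, so the learner fails again.

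By (c), the learner thus succeeds with probability at most $(Q+1)/(4Q)<1/2$ over the choice of $L$. Averaging over its random choices, we find a fixed target on which it succeeds with probability less than $1/2$. This is a contradiction. □

**Corollary 8** *With any of the three kinds of hypotheses in Theorem 7, learning monotone decision lists of length at most $s$ on $s$ variables has cost $s^{\Omega(\log s/\log\log s)}$. In particular, the class is not properly learnable with polynomially many membership and equivalence queries of polynomial size. Moreover, it does not have polynomial certificates.*

**Proof**

For large $s$ and every $c$ allowed in Lemma 6, we have
$$Q(s,c)\ge2^{(\log s)^3/2}\ge s^c.\tag{3}$$
So Theorem 7 shows that the cost exceeds $s^c$. Take $c=\lfloor\log s/(90\log\log s)\rfloor$.

For the last statement, let polynomials $p$ and $r$ be given. Fix $c$, and then a large $s=n$, so that $p(s,s)\le s^c$ and $r(s,s)\le Q(s,c)$. The function $G$ of Lemma 6 has no list of length at most $p(s,s)$. Yet on any set of at most $r(s,s)$ assignments, it agrees with $L$ with probability at least $3/4$. □

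Lists with a constant number of terms are learnable from membership queries alone [GLR97]. Since Theorem 7 allows $n$ to be much larger than $s$, it also gives a lower bound for lists with few terms.

**Corollary 9** *Fix an integer $c\ge1$, and let $s=\lceil(\log n)^{60c}\rceil$. For large $n$, learning monotone decision lists of length at most $s$ on $n$ variables, with decision lists of length at most $s^c$ as hypotheses, takes more than $n^{(\log n)/2}$ queries.*

**Proof**

The conditions of Lemma 6 hold for large $n$, and $s^{1/(30c)}\ge(\log n)^2$. Apply Theorem 7. □

## 5 Monotone Decision Lists of Bounded Alternation

We show that the exponent in Theorem 7 has the right dependence on alternation, up to a constant factor. The algorithm below learns the target in layers. This approach, and bounds exponential in the number of layers, are known from work on combinations of monotone functions [TSM00, Bsh25]. We include the short argument because we need hypotheses that are monotone decision lists.

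Let the target $f$ have alternation at most $a$ and a monotone decision list of length at most $s$, where $s\ge2$. For an assignment $\beta$, let $t_\beta$ be the conjunction of $ones(\beta)$. The algorithm keeps a set $U$ of pairs $(\beta,j)$, and we call $j$ the *level* of the pair.

**Algorithm Learn_bounded_alternation**

1. Query the all-zeroes assignment $\mathbf 0$, and set $U=\{(\mathbf 0,0)\}$.
2. Form a list with one node $\langle t_\beta,f(\beta)\rangle$ for each $(\beta,j)\in U$, placing higher levels first.
3. Make an equivalence query with this list. If the answer is "yes", output the list. Otherwise let $\alpha$ be the counterexample, and let $(\beta,j)$ be the pair whose node it reaches.
4. Set $\gamma=\alpha$. While some $v\in ones(\gamma)\setminus ones(\beta)$ satisfies $f(\gamma_{v\leftarrow0})=f(\alpha)$, replace $\gamma$ by $\gamma_{v\leftarrow0}$.
5. Add $(\gamma,j+1)$ to $U$, and return to Step 2.

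**Correctness:** The algorithm stops only with a correct list, so it suffices to bound the number of rounds. The pair added in Step 5 is new. Indeed, $\alpha$ satisfies $t_\gamma$, so if the pair were already present, $\alpha$ would have reached a node of level at least $j+1$.

We have $ones(\gamma)\supseteq ones(\beta)$ and $f(\gamma)=f(\alpha)\ne f(\beta)$. By induction, an assignment of level $j$ ends a chain along which $f$ changes value $j$ times. So no level exceeds $a$.

Let $t$ be the term of the node that $\gamma$ reaches in the target list at the end of Step 4. Setting a variable outside $vars(t)$ to 0 does not change the node reached. Since Step 4 has ended, it follows that
$$ones(\gamma)=ones(\beta)\cup vars(t).$$
Each pair therefore gives rise to at most $s$ pairs of the next level. Hence $|U|\le\sum_{j=0}^as^j\le2s^a$.

**Query Complexity:** There are at most $2s^a$ equivalence queries, each of length at most $2s^a$. Each execution of Step 4 uses at most $n(n+1)/2\le n^2$ membership queries.

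**Time Complexity:** Each round takes time polynomial in $n$ and $|U|$.

We have obtained the following bound.

**Theorem 10** *Monotone decision lists on $n$ variables of length at most $s$ (where $s\ge2$) and alternation at most $a$ are properly learnable in time polynomial in $n$ and $s^a$. The learner uses hypotheses of length at most $2s^a$, at most $2s^a$ equivalence queries, and at most $2n^2s^a$ membership queries.*

**Corollary 11** *Let $s$ be large, and let $a$ be an integer with $10\le a\le\log s/(9\log\log s)$. The least cost of learning monotone decision lists on $s$ variables, of length at most $s$ and alternation at most $a$, lies between $s^{\lfloor a/10\rfloor}$ and $4s^{a+2}$. This holds both when the hypotheses are monotone decision lists and when they are arbitrary decision lists.*

**Proof**

The upper bound follows from Theorem 10. For the lower bound, apply Theorem 7 and (3) with $c=\lfloor a/10\rfloor$. □
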